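\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist[enumerate,1]{label={\roman*)}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ql}{\underline{q}}
\newcommand{\qu}{\overline{q}}
\newcommand{\ts}{\widetilde{\sigma}}
\newcommand{\tk}{\widetilde{\kappa}}

\begin{document}
\title{Costly Information Acquisition before a Reversible Decision:\\ Thresholds and Exchange Fees under General Post-Purchase Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A decision maker pays to observe a Gaussian signal about a new product whose value is either high or low. She then buys it or a known alternative. If she buys the new product, she keeps learning for free and may exchange it for a constant fee. For a constant information cost and two particular post-purchase signals, Xu, Zariphopoulou and Zhang showed that she explores on a single interval of beliefs.

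We allow any post-purchase signal that is conditionally independent of the first one, and any continuous non-negative cost. We characterize when the exploration region is an interval. If the post-purchase signal contains an independent Gaussian component, we find the exact noise level up to which this holds for all costs and all supplementary information. In contrast, Poisson reports with an arbitrarily small error probability produce infinitely many exploration intervals. For every signal and cost, both endpoints of the first interval are non-decreasing in the fee.

For constant costs and a class of signals containing the two known cases, the log-odds length of the interval increases with the fee. Its width in beliefs need not. We give a necessary and sufficient condition for the width to increase throughout this class. It holds if the break-even belief is at most $13/20$, and fails if that belief exceeds $2/3$ and the first signal is noisy enough.
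\end{abstract}

\section{Introduction}

This paper studies how the information available after a reversible decision shapes the search that precedes it. We work in the nested stopping model of Xu, Zariphopoulou and Zhang \cite{XZZ} and determine how far its two-threshold solution extends.

\paragraph{Motivation.} A buyer who has taken a product home learns from daily use, occasional failures, an inspection on delivery, and the reviews she was already reading. Such information need not be Gaussian, conclusive or stationary. One would like to know whether the buyer can still follow a rule with two cut-offs, and whether an easier return always makes her search less beforehand.

\paragraph{Modeling framework.} A decision maker (DM) chooses between product $A$, of known value $\mu$, and product $B$, of unknown value $\Theta\in\{l,h\}$, where $0<l<\mu<h$. Before choosing, she observes a Gaussian signal with noise level $\sigma$, at a cost rate $C(q)$ that depends on her belief $q$. After choosing $B$, she observes a second signal for free and may switch to $A$ for a fee $R\in(0,\mu-l)$. We assume only that the second signal starts at the purchase and is independent of the first given $\Theta$.

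\paragraph{Technical contribution.} The second signal affects the problem only through one convex function of one variable, which does not depend on the fee. Comparing the resulting obstacle with solutions of a linear ODE gives the shape of the exploration region and its dependence on the fee, with no need for a formula for the obstacle. For the width of the region we use a log-convexity property of the smooth-fit equations. It reduces a question about a whole class of signals and all fees to one inequality in the irreversible problem.

\paragraph{Related literature.} Two-threshold rules for irreversible decisions go back to Wald \cite{Wald}; see \cite{MS,KL} for discounted Brownian models. Zhitlukhin \cite{Zh} solves a test whose decision can be revised, with the same Brownian signal throughout. Refund design for consumers who learn is studied in \cite{MP,JR,Lyu}.

The closest work is \cite{XZZ}. Its Theorems 16 and 20 give the two-threshold solution for a constant cost when the second signal is, respectively, a fully revealing Poisson signal or a Gaussian signal with noise level $\ts\le\sigma$. Its Proposition 17 shows that both thresholds increase with $R$ in the Poisson case. In the Gaussian case, growth of the thresholds and of their distance is observed numerically \cite[Section 4.2.2]{XZZ}.

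Several of our tools are known. We use the theory of one-dimensional stopping \cite{DK,LZ}. Sign conditions are a standard way to show that a continuation region is connected; see \cite{GK} for a recent example. That a kink in the reward can split a stopping region is familiar from \cite{DMV}. For L\'evy signals the nested problem is a one-armed bandit (cf.\ \cite{CS}), whose value we read off from Mordecki's formula for the perpetual put \cite{Mor}. Our use of log-convex jump tails follows \cite{KRS}.

\paragraph{Our contributions.} Within the framework above, we prove the following.
\begin{enumerate}
\item For every signal and every continuous cost $C\ge0$, we identify the first exploration interval $(\ql,\qu)$ and characterize when it is the only one (Theorem \ref{thm:structure}). Both endpoints are non-decreasing in $R$ and converge to the irreversible thresholds (Theorem \ref{thm:fee}).
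\item Two thresholds suffice if the signal is \emph{regular} (Definition \ref{def:regular}) and $C(q)/(1-q)$ is non-decreasing (Theorem \ref{thm:regular}). Regular signals include both signals of \cite{XZZ}, with no restriction on $\ts$, and all informative L\'evy signals whose bad-news jumps are absent or have a log-convex tail. Some restriction is needed, since Poisson reports with any error probability in $(0,1/2)$ give infinitely many intervals (Theorem \ref{thm:infinite}).
\item Let the signal consist of a Gaussian component and a conditionally independent supplement. Two thresholds suffice for every supplement and every cost if and only if
\[
\frac{\ts^2}{\sigma^2}\le\frac{\mu\,(h-\mu+R)}{(h-\mu)(\mu-l-R)}
\]
(Theorem \ref{thm:gauss}). The right side exceeds $1$, so the case $\ts\le\sigma$ is always covered.
\item For constant costs and regular signals, the log-odds length of $(\ql,\qu)$ increases with $R$ (Theorem \ref{thm:logodds}). We also decide exactly when $\qu-\ql$ increases for all such signals (Theorem \ref{thm:width} and Proposition \ref{prop:explicit}). The growth of the width observed in \cite{XZZ} is thereby proved for the parameters used there, and shown to fail for others.
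\end{enumerate}

Section \ref{sec:model} sets up the model and proves the results that hold for all signals. Section \ref{sec:two} treats two-threshold policies, and Section \ref{sec:width} the size of the exploration interval. Section \ref{sec:end} concludes. Two proofs are deferred to the Electronic Companion.

\section{The nested model with a general post-purchase signal}\label{sec:model}

Fix $0<l<\mu<h$, a discount rate $\rho>0$ and $\sigma>0$. Before her first decision, the DM observes $dY_t=\Theta\,dt+\sigma\,dW_t$. Her belief that $\Theta=h$ solves
\[
dq_t=\frac{h-l}{\sigma}\,q_t(1-q_t)\,dZ_t,
\]
where $Z$ is a Brownian motion in the filtration of $Y$. A \emph{cost} is any continuous function $C:[0,1]\to[0,\infty)$. We write
\[
c=\frac{C}{\rho},\quad m(q)=qh+(1-q)l,\quad \hat p=\frac{\mu-l}{h-l},\quad
\kappa=\frac{2\rho\sigma^2}{(h-l)^2},\quad Q(q)=\frac{\kappa}{q^2(1-q)^2}.
\]
We call $\hat p$ the break-even belief, since $m(\hat p)=\mu$.

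A (post-purchase) \emph{signal} is a measurable space with a right-continuous filtration and two probability measures $\PP_l$ and $\PP_h$, its laws given $\Theta$. Its clock starts at the purchase, and it is independent of $Y$ given $\Theta$. For a fee $R\in(0,\mu-l]$, the value of buying $B$ at belief $q$ is
\begin{equation}\label{eq:U}
U(q)=U_R(q)=\sup_\eta\E\big[(1-e^{-\rho\eta})\Theta+e^{-\rho\eta}(\mu-R)\big],\qquad \PP[\Theta=h]=q,
\end{equation}
where $\eta$ ranges over the $[0,\infty]$-valued stopping times of the signal. The value of the whole problem is
\begin{equation}\label{eq:V}
V(q)=\sup_\tau\E_q\Big[-\int_0^\tau e^{-\rho t}C(q_t)\,dt+e^{-\rho\tau}G(q_\tau)\Big],\qquad G=\max(\mu,U),
\end{equation}
where $\tau$ ranges over the stopping times of $Y$. This is the model of \cite[Section 4]{XZZ} with a general second signal. The \emph{exploration region} is $\cE=\{V>G\}$.

For $R=\mu-l$ we have $U=m$, and \eqref{eq:V} is the irreversible problem. We mark its quantities with a superscript $*$.

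\subsection{The nested problem}

Set $K=\mu-l-R$ and $D=h-\mu+R$, and define
\[
\varphi(s)=\sup_\eta\big(\E_le^{-\rho\eta}-s\,\E_he^{-\rho\eta}\big),\qquad s\ge0.
\]
For $R<\mu-l$ and $q<1$, \eqref{eq:U} becomes
\begin{equation}\label{eq:phi}
U_R(q)=m(q)+(1-q)K\varphi(s),\qquad s=s(R,q)=\frac{Dq}{K(1-q)}.
\end{equation}
The function $\varphi$ is convex and non-increasing, and $(1-s)^+\le\varphi(s)\le1$. Hence it equals $1-s$ exactly on an interval $[0,s_0]$, and $U(q)>\mu-R$ if and only if $s(R,q)>s_0$. Let
\[
\alpha_h(s)=-\varphi'_+(s),\qquad\alpha_l(s)=\varphi(s)-s\varphi'_+(s).
\]
Both functions are non-increasing, with values in $[0,1]$. They play the role of the discounted probabilities of returning a good and a bad product.

\begin{lemma}\label{lem:U}
For every signal, the following assertions hold.
\begin{enumerate}
\item $U$ is continuous, convex and non-decreasing, and $\max(\mu-R,m(q))\le U(q)\le\mu-R+Dq$. There is a unique $q_R$ with $U(q_R)=\mu$, and $R/D\le q_R<1$.
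\item If $R<\mu-l$ and $U$ is differentiable at $q\in(0,1)$, its tangent at $q$ takes the values $l+K\alpha_l(s)$ at $0$ and $h-D\alpha_h(s)$ at $1$.
\item If $R_1<R_2$, then $U_{R_1}-U_{R_2}$ is non-increasing in $q$, with values in $[0,R_2-R_1]$. It is positive on $(0,1)$ if $\varphi>0$ everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
$U$ is a supremum of affine functions, and its bounds follow from those of $\varphi$. The rest of i) follows from convexity and these bounds.

Fix $(R,q)$ and $s=s(R,q)$. The line $v\mapsto\alpha_l(s)-v\alpha_h(s)$ supports $\varphi$ at $s$. Thus, for any $(R',q')$, with corresponding constants $K'$ and $D'$,
\[
U_{R'}(q')\ge q'\big(h-D'\alpha_h(s)\big)+(1-q')\big(l+K'\alpha_l(s)\big),
\]
with equality at $(R,q)$. Varying $q'$ gives ii). Varying $R'$ gives a subgradient of the convex Lipschitz function $R\mapsto U_R(q)$, so that
\[
U_{R_1}(q)-U_{R_2}(q)=\int_{R_1}^{R_2}\big[q\,\alpha_h(s(R,q))+(1-q)\,\alpha_l(s(R,q))\big]\,dR.
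\]
The integrand lies between $(1-q)\varphi(s)$ and $1$. Since $s$ increases with $q$, the integrand is non-increasing in $q$ provided $\alpha_h\le\alpha_l$. For $s\ge1$, this inequality follows from $\alpha_l-s\alpha_h\ge0$. For $s\le1$, the bound $\alpha_l-s\alpha_h\ge1-s$ gives $\alpha_l-\alpha_h\ge(1-s)(1-\alpha_h)\ge0$.
\end{proof}

\subsection{Regularity of the value function}

We use the following standard facts \cite{DK,LZ}. The function $V$ is continuous on $(0,1)$, the first exit time from $\cE$ is optimal, and
\begin{equation}\label{eq:VI}
V''\le Q(V+c)\ \text{ on }(0,1),\qquad V''=Q(V+c)\ \text{ on }\cE.
\end{equation}
Inequalities for second derivatives are always meant in the sense of distributions. The cited results apply because adding $\E_q\int_0^\infty e^{-\rho t}C(q_t)\,dt$ to $V$ and $G$ leaves a discounted problem with a bounded continuous reward and no running cost.

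\begin{lemma}\label{lem:V}
$V$ is convex and belongs to $\mathcal C^1([0,1])$. Its derivative is locally Lipschitz on $(0,1)$ and satisfies $0\le V'\le h-l$. At every point of $(0,1)\setminus\cE$, $G$ is differentiable and $V'=G'$. Every component of $\cE$ has its closure in $(0,1)$.
\end{lemma}

\begin{proof}
We have $G(q)\le\mu+q(h-\mu)$, and $q_t$ is a bounded martingale. Hence $G\le V\le\mu+q(h-\mu)$, so $V$ is continuous on $[0,1]$ and equals $G$ at both endpoints.

Suppose that $V$ exceeds one of its chords, and let $z$ maximize the excess. The convex function $G$ lies below that chord, so $z\in\cE$. Then $V''(z)\ge\mu Q(z)>0$, which is impossible at a maximum. Thus $V$ is convex, and \eqref{eq:VI} shows that $V''$ is locally bounded on $(0,1)$.

The bounds on $V'$ follow from $V\ge\mu=V(0)$, $V\ge m$ and $V(1)=m(1)$. Being monotone and bounded, $V'$ extends continuously to $[0,1]$. A convex function that touches a differentiable function from below is differentiable at the contact point, with the same slope. Finally, $\mu\int_{\cE}Q\le\int_0^1V''\le h-l$, while $Q$ is not integrable near $0$ or $1$.
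\end{proof}

We will need a comparison principle. Let $z\in(0,1)$ and let $u$ have a locally Lipschitz derivative on $[z,1)$. Then
\begin{equation}\label{eq:comp}
u''\ge Qu,\quad u(z)\ge0,\quad u'(z)\ge0\quad\Longrightarrow\quad u\ge u(z)\ \text{ and }\ u'\ge u'(z)\ \text{ on }[z,1).
\end{equation}
Indeed, $u(q)\ge\int_z^q(q-v)Q(v)u(v)\,dv$. Gronwall's inequality applied to $u^-$ gives $u\ge0$, and then $u''\ge0$.

For $a\in(0,1)$, let $w_a$ solve
\[
w_a''=Q(w_a+c)\ \text{ on }[a,1),\qquad w_a(a)=\mu,\qquad w_a'(a)=0.
\]
By \eqref{eq:comp}, $w_a\ge\mu$, so $w_a$ is strictly convex and strictly increasing. A second application gives
\begin{equation}\label{eq:order}
w_{a_1}>w_{a_2}\quad\text{and}\quad w'_{a_1}>w'_{a_2}\quad\text{on }[a_2,1),\qquad\text{if }a_1<a_2.
\end{equation}

\subsection{The exploration region and its sensitivity to the exchange fee}

\begin{theorem}\label{thm:structure}
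Fix any signal, any cost and $R\in(0,\mu-l]$.
\begin{enumerate}
\item The points
\begin{equation}\label{eq:thresholds}
\ql=\max\{a:\ w_a\ge U\text{ on }[a,1)\},\qquad\qu=\min\{q\ge\ql:\ w_{\ql}(q)=U(q)\}
\end{equation}
are well defined, and $0<\ql<q_R<\qu<1$. We have $V=\mu$ exactly on $[0,\ql]$. The interval $(\ql,\qu)$ is a component of $\cE$ on which $V=w_{\ql}$, and $w_{\ql}'(\qu)=U'(\qu)$.
\item $\cE=(\ql,\qu)$ if and only if $U''\le Q(U+c)$ on $(\qu,1)$.
\item $\cE$ is an interval for every cost if and only if $U''\le QU$ on $(q_R,1)$. If this inequality fails, $\cE$ is disconnected for some strictly positive Lipschitz cost.
\end{enumerate}
\end{theorem}

\begin{proof}
i) At $q_R$, the left derivative of $G$ is $0$ and the right derivative is at least $R/q_R$. So $q_R\in\cE$ by Lemma \ref{lem:V}. Let $(a,b)$ be its component, so that $0<a<q_R<b<1$. Then $V(a)=\mu$, $V'(a)=0$, $V(b)=U(b)$ and $V'(b)=U'(b)$. Hence $V=w_a$ on $[a,b]$ and, by monotonicity, $V=\mu$ exactly on $[0,a]$.

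Applying \eqref{eq:comp} to $w_a-V$ gives $w_a\ge V\ge U$ on $[a,1)$. Suppose also that $w_{a'}\ge U$ on $[a',1)$ for some $a'>a$. Then $U(a')\le\mu$, so $a'\le q_R<b$, and \eqref{eq:order} gives $w_{a'}(b)<w_a(b)=U(b)$, a contradiction. Thus $a=\ql$. Since $w_a>U$ on $[a,b)$, also $b=\qu$.

ii) If $\cE=(\ql,\qu)$, then $V=U$ on $[\qu,1]$ and the inequality is \eqref{eq:VI}. Conversely, assume the inequality. Any other component of $\cE$ lies in $(\qu,1)$. On it, $u=V-U$ is positive and satisfies $u''\ge Qu>0$, while $u$ vanishes at both ends. This is impossible.

iii) Sufficiency follows from ii). Suppose that $\cE$ is an interval for every strictly positive Lipschitz cost. Fix $z\in(q_R,1)$ and $\varepsilon>0$, and choose such a cost with $c=\varepsilon$ on $[z,1]$ and $\int_{q_R}^zQc>h-l$. Since $\int_0^1V''\le h-l$, we must have $\qu<z$. By ii), $U''\le Q(U+\varepsilon)$ on $(z,1)$. Now let $\varepsilon\downarrow0$ and $z\downarrow q_R$.
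\end{proof}

\begin{theorem}\label{thm:fee}
For every signal and every cost, $\ql$ and $\qu$ are non-decreasing in $R\in(0,\mu-l]$, and converge to $\ql^*$ and $\qu^*$ as $R\uparrow\mu-l$. If $\varphi>0$ everywhere, both are strictly increasing.
\end{theorem}

\begin{proof}
Let $R_1<R_2$, with thresholds $(a_i,b_i)$, and put $\Delta=U_{R_1}-U_{R_2}\ge0$. By \eqref{eq:thresholds}, $a_1\le a_2$.

If $a_1=a_2$, then $U_{R_2}(b_2)=w_{a_1}(b_2)\ge U_{R_1}(b_2)$. So $\Delta(b_2)=0$, and $b_1\le b_2$ by \eqref{eq:thresholds}. By Lemma \ref{lem:U}, this case cannot occur when $\varphi>0$.

If $a_1<a_2$, let $u=w_{a_1}-w_{a_2}$ and suppose that $b_2\le b_1$. Recall that $w_{a_i}\ge U_{R_i}$, with equality at $b_i$, and that $\Delta$ is non-increasing. Therefore
\[
u(b_2)\ge\Delta(b_2)\ge\Delta(b_1)\ge u(b_1).
\]
Since $u'>0$ by \eqref{eq:order}, we get $b_1=b_2$. Smooth fit then gives $\Delta'(b_1)=u'(b_1)>0$, a contradiction. Hence $b_1<b_2$.

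As $R\uparrow\mu-l$, the thresholds increase to limits $a\le\ql^*$ and $b\le\qu^*$, and $U_R\to m$ uniformly. By continuity, $m(b)=w_a(b)\ge\mu$, so $b\ge\hat p>\ql^*$. Then
\[
m(b)=w_a(b)\ge w_{\ql^*}(b)\ge m(b).
\]
Equality forces $a=\ql^*$ by \eqref{eq:order}, and $b=\qu^*$ by \eqref{eq:thresholds}.
\end{proof}

\textit{Discussion:} Whatever she expects to learn later, the DM chooses $A$ exactly on $[0,\ql]$, and $\qu$ is the lowest belief at which she buys $B$. Raising the fee never lowers either point. The remaining question is whether she buys at \emph{all} beliefs above $\qu$.

\section{Optimality of two-threshold policies}\label{sec:two}

Throughout this section, $0<R<\mu-l$. If $\varphi''(s)=f(s)/s^2$ on an interval, then differentiating \eqref{eq:phi} gives, at the corresponding beliefs,
\begin{equation}\label{eq:U2}
U''(q)=\frac{Kf(s)}{q^2(1-q)}.
\end{equation}

\subsection{Case 1: Regular signals and signals of L\'evy type}

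\begin{definition}\label{def:regular}
A signal is \emph{regular} if $\varphi>0$ everywhere and $\alpha_l$ is a convex function of $\log s$ on $(s_0,\infty)$.
\end{definition}

Since $d\alpha_l=-s\,\varphi''(ds)$, the second condition says that $\varphi''(s)=f(s)/s^2$ on $(s_0,\infty)$ with $f$ non-increasing.

\medskip
\noindent\textbf{Examples:} We restate \cite[Propositions 15 and 18]{XZZ} in the present notation.

i) The \emph{revealing Poisson signal} discloses $\Theta$ at an exponential time of rate $\lambda>0$. Then $\varphi(s)=\lambda/(\rho+\lambda)$ for $s>s_0=\rho/(\rho+\lambda)$.

ii) The \emph{Gaussian signal} is $d\widetilde Y_t=\Theta\,dt+\ts\,d\widetilde W_t$. Let $\tk=2\rho\ts^2/(h-l)^2$, and let $n>0$ solve $n(n+1)=\tk$. Then $\varphi(s)=(s/s_0)^{-n}/(n+1)$ for $s>s_0=n/(n+1)$.

Both signals are regular, for all $\lambda>0$ and $\ts>0$.

\begin{theorem}\label{thm:regular}
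Let the signal be regular and let $C(q)/(1-q)$ be non-decreasing on $[0,1)$. Then $\cE=(\ql,\qu)$, and $V\in\mathcal C^1([0,1])$ is given by
\[
V(q)=\begin{cases}\mu,&q\le\ql,\\ w_{\ql}(q),&\ql\le q\le\qu,\\ U(q),&q\ge\qu.\end{cases}
\]
\end{theorem}

\begin{proof}
On $(q_R,1)$ we have $s>s_0$. By \eqref{eq:U2},
\[
Q(U+c)-U''=\frac{g(q)}{q^2(1-q)},\qquad g(q)=\kappa\,\frac{U(q)+c(q)}{1-q}-Kf(s(R,q)),
\]
and $g$ is non-decreasing. Suppose that $g(z)<0$ for some $z>\qu$. The function $u=V-U\ge0$ has $u(\qu)=u'(\qu)=0$, and \eqref{eq:VI} gives
\[
u''\le Qu+\frac{g(z)}{q^2(1-q)}\qquad\text{on }(\qu,z).
\]
The right side is negative near $\qu$. Hence $u<0$ just to the right of $\qu$, a contradiction. So $g\ge0$ on $(\qu,1)$, and Theorem \ref{thm:structure} applies.
\end{proof}

The condition on $C$ holds for all non-decreasing costs and all concave costs. In particular, it holds for the three examples in \cite[Section 2]{XZZ}: a constant, the posterior variance and the posterior standard deviation.

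We now turn to signals with general jumps. Let $\Lambda$ be the density process, with respect to $\PP_l$, of the absolutely continuous part of $\PP_h$. The signal is of \emph{L\'evy type} if, under $\PP_l$ and in the filtration of the signal, $\log\Lambda$ is a L\'evy process $X$ started at $0$ and sent to $-\infty$ at an independent exponential time $\xi$ of rate $\lambda\ge0$. The time $\xi$ brings conclusive bad news, and negative jumps of $X$ bring inconclusive bad news. The signal is \emph{informative} unless $\lambda=0$ and $X\equiv0$.

Let $\chi=\rho/(\rho+\lambda)$. Nothing is gained by returning the product on a $\PP_l$-null event, or by waiting beyond $\xi$. The lack of memory of $\xi$ then gives
\[
\varphi(s)=\sup_{\eta\le\xi}\E_l\big[e^{-\rho\eta}(1-s\Lambda_\eta)\big]
=1-\chi+\sup_\eta\E_l\big[e^{-(\rho+\lambda)\eta}(\chi-se^{X_\eta})^+\big].
\]
Let $I$ be the infimum of $X$ up to an independent exponential time of rate $\rho+\lambda$. For every L\'evy process, the last supremum equals $\E_l(\chi-se^I/\E_le^I)^+$; see \cite{Mor} or \cite[Theorem 3]{AK}. Since $0$ is in the support of $I$, it follows that
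\begin{equation}\label{eq:levy}
s_0=\chi\,\E_le^I,\qquad\varphi\ge1-\chi,\qquad\alpha_l(s)=1-\chi+\chi\,\PP_l\big[-I>\log(s/s_0)\big].
\end{equation}

\begin{proposition}\label{prop:levy}
An informative signal of L\'evy type is regular if the L\'evy measure $\Pi$ of $X$ is such that $x\mapsto\Pi((-\infty,-x))$ is zero or log-convex on $(0,\infty)$.
\end{proposition}

The proof is in the Electronic Companion. There is no condition on the Gaussian part, on good news, or on conclusive news. The next result shows that the condition on inconclusive bad news cannot simply be dropped.

\begin{theorem}\label{thm:infinite}
Suppose that reports of $\Theta$ arrive at a positive Poisson rate that does not depend on $\Theta$, and that each is independently wrong with probability $\varepsilon\in(0,1/2)$. Then, for every cost and every $R\in(0,\mu-l)$, $\cE$ has infinitely many components.
\end{theorem}

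\begin{proof}
This signal is of L\'evy type with $\xi=\infty$. The process $X$ is compound Poisson, without drift, with jumps $\pm j$ where $j=\log((1-\varepsilon)/\varepsilon)$. So $-I$ has an atom at $ij$ for every integer $i\ge0$. By \eqref{eq:levy}, $\varphi$ has a kink at each point $s_0e^{ij}$.

By \eqref{eq:phi}, $G$ therefore has kinks at a sequence of beliefs increasing to $1$. By Lemma \ref{lem:V}, all of them lie in $\cE$, and each component of $\cE$ contains only finitely many of them.
\end{proof}

\textit{Discussion:} The case $\varepsilon=0$ is the revealing Poisson signal, so the two-threshold structure for that signal is lost under arbitrarily small reporting errors. At each kink, the DM is indifferent between two plans for returning the product. It then pays to learn a little more before buying, however optimistic she already is.

\subsection{Case 2: A Gaussian signal with an arbitrary supplement}

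We now let the DM observe the Gaussian signal $\widetilde Y$ together with any other signal, the \emph{supplement}, which is independent of $\widetilde Y$ given $\Theta$. Formally, we take the product of the two filtered spaces. The supplement need not be Markov or stationary.

\begin{theorem}\label{thm:gauss}
Fix $R\in(0,\mu-l)$ and $\ts>0$. Then $\cE=(\ql,\qu)$ for every supplement and every cost if and only if
\begin{equation}\label{eq:sharp}
\frac{\ts^2}{\sigma^2}\le\frac{\mu\,(h-\mu+R)}{(h-\mu)(\mu-l-R)}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Let $\widetilde q_t$ be the belief computed from $\widetilde Y$ alone, and fix $t,\varepsilon>0$. The function $U-m$ is the supremum of the uniformly Lipschitz affine functions
\[
g_\eta(q)=(1-q)K\,\E_le^{-\rho\eta}-qD\,\E_he^{-\rho\eta}.
\]
Choose finitely many rules $\eta_i$ with $\max_ig_{\eta_i}\ge U-m-\varepsilon$ on $[0,1]$.

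Consider the increments $(\widetilde Y_{t+v}-\widetilde Y_t)_{v\ge0}$ together with the supplement replayed from its beginning. Given $\Theta$, this pair is a copy of the whole signal and is independent of $\widetilde q_t$. Its history up to time $v$ is known at time $t+v$. So the DM may keep $B$ until $t$, select the index $i$ that maximizes $g_{\eta_i}(\widetilde q_t)$, and apply $\eta_i$ to the copy. Her gain over $m(q)$ is $e^{-\rho t}\,\E_q\max_ig_{\eta_i}(\widetilde q_t)$. Letting $\varepsilon\downarrow0$, we obtain
\[
(U-m)(q)\ge e^{-\rho t}\,\E_q(U-m)(\widetilde q_t)\qquad\text{for all }t>0.
\]
Thus the continuous function $U-m\ge0$ is $\rho$-excessive for the diffusion $\widetilde q$, which means \cite{DK,LZ} that
\[
U''\le\frac{\ts^2}{\sigma^2}\,Q\,(U-m)\qquad\text{on }(0,1).
\]
For $q>q_R\ge R/D$, we have $U-m\le(1-q)K\le K(h-\mu)/D$ and $U\ge\mu$. Under \eqref{eq:sharp}, it follows that $U''\le QU$ on $(q_R,1)$. We conclude by Theorem \ref{thm:structure} iii).

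\emph{Necessity.} Failure of \eqref{eq:sharp} means that
\begin{equation}\label{eq:fail}
\tk\,(1-z)K>\kappa\,(\mu-R+Dz)
\end{equation}
at $z=R/D$. Fix $z\in(R/D,1)$ at which \eqref{eq:fail} still holds.

First add to $\widetilde Y$ an alarm that rings at rate $\lambda$ if $\Theta=l$ and never rings if $\Theta=h$. The resulting signal is of L\'evy type, and $X$ is a Brownian motion with variance $2\rho/\tk$ and drift $\lambda-\rho/\tk$. Thus $-I$ is exponential, with rate $n_\lambda>0$ given by
\[
(n_\lambda+1)(\rho n_\lambda/\tk-\lambda)=\rho.
\]
In particular, $\chi n_\lambda>(1-\chi)\tk$. Write $\varphi_\lambda$ and $s_\lambda$ for the function $\varphi$ and the point $s_0$ of this signal. By \eqref{eq:levy},
\[
s_\lambda\le\chi,\qquad\varphi_\lambda\ge1-\chi,\qquad s^2\varphi_\lambda''(s)=\chi n_\lambda(s/s_\lambda)^{-n_\lambda}\quad\text{for }s>s_\lambda.
\]

As $\lambda\to\infty$ we have $\chi\to0$, so $\vartheta=s_\lambda/s(R,z)<1$ for large $\lambda$. Add an independent test at time $0$, which succeeds with probability $1-\vartheta$ if $\Theta=h$ and never succeeds if $\Theta=l$. After a success the DM keeps $B$ forever, so the full signal has $\varphi(s)=\varphi_\lambda(\vartheta s)$.

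For this signal, $U(z)\to\mu-R+Dz>\mu$ as $\lambda\to\infty$. Hence $z>q_R$ for large $\lambda$. By \eqref{eq:U2} and \eqref{eq:fail}, again for large $\lambda$,
\[
\frac{U''(z+)}{Q(z)}=\frac{(1-z)K\chi n_\lambda}{\kappa}>\mu-R+Dz\ge U(z).
\]
So $U''>QU$ just to the right of $z$, and Theorem \ref{thm:structure} iii) provides a cost for which $\cE$ is disconnected.
\end{proof}

\textit{Discussion:} Condition \eqref{eq:sharp} holds when $\ts\le\sigma$. A buyer who keeps free access to her original source of information therefore needs only two thresholds, whatever supplement she receives.

\section{Constant information cost: comparison with the irreversible problem}\label{sec:width}

In this section $C\equiv C_I\ge0$. We write $M=\mu+c$ and $k=\sqrt{1+4\kappa}$. For $0<a\le b<1$, the \emph{log-odds length} of $(a,b)$ is
\[
t=t(a,b)=\log\frac{b(1-a)}{a(1-b)}.
\]
Let
\[
P(t)=e^{-t/2}\Big(\cosh\frac{kt}2+\frac1k\sinh\frac{kt}2\Big),\qquad\text{so that}\qquad P'(t)=\frac{2\kappa}ke^{-t/2}\sinh\frac{kt}2.
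\]
Then $P''+P'=\kappa P$ and $P'(-t)=-e^tP'(t)$. As functions of $b$, both $bP(t)$ and $(1-b)P(-t)$ solve $u''=Qu$. Comparing initial values gives
\[
\omega_a(b):=\frac{w_a(b)+c}{M}=bP(t)+(1-b)P(-t).
\]
The tangent to $\omega_a$ at $b$ takes the value $L(a,b)=\omega_a(b)-b\,\omega_a'(b)$ at $0$, and the value
\begin{equation}\label{eq:H}
H(a,b)=\omega_a(b)+(1-b)\omega_a'(b)=P(t)+\frac{P'(t)}a
\end{equation}
at $1$. Differentiating,
\begin{equation}\label{eq:dH}
\partial_aH=-\frac{\kappa P(t)}{a^2(1-a)}<0,\qquad\partial_bH=\frac{\kappa\,\omega_a(b)}{b^2(1-b)}>0.
\end{equation}

Write $H_R$, $L_R$ and $t_R$ for the values of $H$, $L$ and $t$ at $(\ql,\qu)$. Smooth fit gives $MH^*=h+c$ and $ML^*=l+c$. For $R<\mu-l$, Lemma \ref{lem:U} ii) gives
\begin{equation}\label{eq:fit}
M(H^*-H_R)=D\alpha_h(\bar s),\qquad M(L_R-L^*)=K\alpha_l(\bar s),\qquad\bar s=s(R,\qu)>s_0.
\end{equation}

\subsection{The length of the exploration interval in log-odds}

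\begin{theorem}\label{thm:logodds}
Let the cost be constant. For every signal and fee, $H_R\le H^*$ and $t_R\le t^*$. For every regular signal, $H_R$ is non-decreasing and $t_R$ is strictly increasing in $R\in(0,\mu-l]$.
\end{theorem}

\begin{proof}
The inequality $H_R\le H^*$ follows from \eqref{eq:fit}. Since $\varphi$ is bounded and convex, $\varphi'(\infty)=0$. For a regular signal and $s>s_0$, we therefore have $s\alpha_h(s)=\int_1^\infty f(sv)v^{-2}\,dv$, which is non-increasing in $s$. By Theorem \ref{thm:fee}, $\qu$ and $\bar s$ increase with $R$. So each of the three non-negative factors in
\[
D\alpha_h(\bar s)=K\cdot\frac{1-\qu}{\qu}\cdot\bar s\alpha_h(\bar s)
\]
is non-increasing in $R$, and $H_R$ is non-decreasing.

Now regard $H$ as a function of $(a,t)$ with $t>0$. It is strictly decreasing in $a$ by \eqref{eq:H}, and strictly increasing in $t$ by \eqref{eq:dH}. Hence $t$, as a function of $(a,H)$, is strictly increasing in each variable. Both claims about $t_R$ follow from Theorem \ref{thm:fee}.
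\end{proof}

\textit{Discussion:} Given $\Theta$, the log-odds of $q_t$ is a Brownian motion with constant drift. For a regular signal, the worst case over priors of the probability of exploring beyond any fixed time, given $\Theta$, is therefore non-decreasing in the fee.

\subsection{The width of the exploration interval in beliefs}

In \cite{XZZ}, exploration effort is measured by the width $\qu-\ql$. Its behavior is governed by the ratio $\Psi=-\partial_bH/\partial_aH$. By \eqref{eq:dH},
\begin{equation}\label{eq:Psi}
\Psi(a,t)=\big(a+(1-a)e^{-t}\big)^2\big(ae^t+(1-a)J(t)\big),\qquad J(t)=\frac{P(-t)}{P(t)}.
\end{equation}

\begin{lemma}\label{lem:Psi}
$\Psi$ is strictly increasing in $a$ for $t>0$, and log-convex in $t\ge0$. Moreover, $\Psi(a,0)=1$ and $\partial_t\Psi(a,0)=3a-2$.
\end{lemma}

\begin{proof}
Let $\delta>0$ satisfy $\tanh\delta=1/k$. Then $J(t)=e^t\cosh(kt/2-\delta)/\cosh(kt/2+\delta)$. For $t>0$ we have $J(t)<e^t$, so both factors in \eqref{eq:Psi} increase with $a$. For $t\ge0$,
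\[
(\log J)''=\frac{k^2}4\big[\cosh^{-2}(kt/2-\delta)-\cosh^{-2}(kt/2+\delta)\big]\ge0.
\]
Sums and products of log-convex functions are log-convex, so $\Psi$ is log-convex in $t$. The last assertions follow from $J(0)=1$ and $J'(0)=0$.
\end{proof}

The number $\Psi^*=\Psi(\ql^*,t^*)$ depends only on the irreversible problem.

\begin{theorem}\label{thm:width}
Let the cost be constant. The width $\qu-\ql$ is increasing in $R\in(0,\mu-l]$ for every regular signal if and only if $\Psi^*\le1$. More precisely:
\begin{enumerate}
\item If $\Psi^*\le1$, the width is strictly increasing for every regular signal. Moreover, $\qu-\ql\le\qu^*-\ql^*$ for every signal and fee.
\item Let $\Psi^*>1$. Take any revealing Poisson signal, or any Gaussian signal with $\ts$ small enough. Then $\qu-\ql>\qu^*-\ql^*$ for all $R<\mu-l$ sufficiently close to $\mu-l$.
\end{enumerate}
\end{theorem}

\begin{proof}
i) Let $R_1<R_2$, with thresholds $(a_i,b_i)$. Assume that the signal is regular or that $R_2=\mu-l$. By Theorems \ref{thm:fee} and \ref{thm:logodds},
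\[
a_1\le a_2\le\ql^*,\qquad1<H_{R_1}\le H_{R_2},\qquad t_{R_2}\le t^*.
\]
As $b$ runs from $a$ to $1$, $H(a,b)$ increases from $1$ to $\infty$. So there is a unique $\beta(a)$ with $H(a,\beta(a))=H_{R_2}$. We have $\beta'=1/\Psi$, $\beta(a_2)=b_2$ and $\beta(a_1)\ge b_1$.

For $a<a_2$, the length $t=t(a,\beta(a))$ is less than $t_{R_2}$, and hence less than $t^*$. Lemma \ref{lem:Psi} gives
\[
\Psi(a,t)<\Psi(\ql^*,t)\le\max(1,\Psi^*)=1.
\]
Thus $\beta'>1$ on $(0,a_2)$, and
\[
b_1-a_1\le\beta(a_1)-a_1\le b_2-a_2.
\]
The last inequality is strict if $a_1<a_2$, which holds for regular signals.

ii) For both signals, $s\alpha_h(s)=\frac n{n+1}\alpha_l(s)$ on $(s_0,\infty)$, where $n=0$ in the Poisson case. By \eqref{eq:fit},
\begin{equation}\label{eq:HL}
H^*-H_R=\frac n{n+1}\,\frac{1-\qu}{\qu}\,(L_R-L^*).
\end{equation}
By Theorem \ref{thm:fee}, $x=\ql^*-\ql$ and $y=\qu^*-\qu$ are positive and tend to $0$ as $R\uparrow\mu-l$. We must show that eventually $x>y$.

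Suppose that $x\le y$ along a sequence. With all derivatives taken at $(\ql^*,\qu^*)$,
\[
H^*-H_R=\partial_bH\,(y-x/\Psi^*)+o(y),\qquad|L_R-L^*|\le\big(|\partial_aL|+|\partial_bL|\big)y+o(y).
\]
Dividing \eqref{eq:HL} by $y$ and passing to the limit gives
\[
0<\partial_bH\,\Big(1-\frac1{\Psi^*}\Big)\le n\,\frac{1-\qu^*}{\qu^*}\big(|\partial_aL|+|\partial_bL|\big).
\]
Here only $n$ depends on the signal. The inequality is false for $n=0$ and for all small $n$, and $n\to0$ as $\ts\to0$.
\end{proof}

The criterion can often be checked without computing the thresholds. The proof of the next result is in the Electronic Companion.

\begin{proposition}\label{prop:explicit}
The following assertions hold.
\begin{enumerate}
\item If $\hat p\le13/20$, then $\Psi^*<1$ for all $\rho,\sigma>0$ and $C_I\ge0$.
\item If $\displaystyle\hat p\ge\frac23+\frac{(h-l)^3}{32\sigma^2(\rho\mu+C_I)}$, then $\Psi^*>1$.
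\end{enumerate}
\end{proposition}

\textit{Discussion:} The experiment in \cite[Section 4.2.2]{XZZ} uses $\rho=C_I=l=1$, $h=9$, $\sigma=5$ and $\mu=5$, so $\hat p=1/2$. The monotonicity of the thresholds and of the width seen there therefore holds for every $\ts>0$. If only $\mu$ is changed, to $7$, then $\hat p=3/4>2/3+0.08$ and ii) applies. With a revealing Poisson signal or a sufficiently accurate Gaussian one, an expensive return option then makes the exploration interval \emph{wider} than it is with no return option.

\section{Conclusions and future research directions}\label{sec:end}

In the nested model, the two lowest thresholds are monotone in the fee for every post-purchase signal and every cost. Whether they describe the whole policy depends on the signal. They do under \eqref{eq:sharp}, and for regular signals when $C(q)/(1-q)$ is non-decreasing, but not for noisy Poisson reports. For constant costs and regular signals, a lower fee always shortens the exploration interval in log-odds, though not always in beliefs.

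Three questions remain open. We have not found the best constant in Proposition \ref{prop:explicit} i), which lies between $13/20$ and $2/3$. When $\Psi^*>1$, we have not determined the exact range of $\ts$ for which the width fails to increase. Finally, the results of Section \ref{sec:width} use a constant cost, and it would be useful to extend them to costs that depend on the belief.

\appendix
\section*{Electronic Companion}

\begin{proof}[Proof of Proposition \ref{prop:levy}]
If $\lambda>0$, then $\varphi\ge1-\chi>0$. If $\lambda=0$, then $X\not\equiv0$ and $\E_le^{X_t}\le1$, so $X$ is not a subordinator. Hence $I$ is unbounded below, and again $\varphi>0$.

By \eqref{eq:levy}, it remains to show that the distribution function of $-I$ is concave on $(0,\infty)$. This property is preserved under weak limits. By adding a small independent Brownian motion to $X$, we may therefore assume that $X$ has a Gaussian part.

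Let $r=\rho+\lambda$, and let $\widehat\Phi$ be the bivariate Laplace exponent of the descending ladder time and height of $X$. The Wiener--Hopf factorization \cite[Chapter VI]{Ber} gives $\E_le^{vI}=\widehat\Phi(r,0)/\widehat\Phi(r,v)$ for $v\ge0$. So the law of $-I$ is proportional to the potential measure of the killed subordinator with exponent $\widehat\Phi(r,\cdot)$.

Let $\mathcal U(dy,dt)$ be the renewal measure of the ascending ladder height and time. By the bivariate form of Vigon's identity \cite[Corollary 6]{DoK}, applied to $-X$, the tail of the L\'evy measure of this subordinator is proportional to
\[
x\longmapsto\iint e^{-rt}\,\Pi\big((-\infty,-x-y)\big)\,\mathcal U(dy,dt).
\]
If this tail vanishes, $-I$ is exponential. Otherwise it is a mixture of log-convex functions, and so is log-convex by H\"older's inequality. A possibly killed subordinator with a log-convex L\'evy tail has a non-increasing potential density on $(0,\infty)$ \cite{SV}; see also the proof of \cite[Theorem 2.6]{KRS}. This gives the required concavity.
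\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:explicit}]
Write $(a,b)=(\ql^*,\qu^*)$ and $\omega=\omega_a\ge1$. Let $\nu(dq)=\omega''(q)\,dq=Q(q)\omega(q)\,dq$ on $[a,b]$. By smooth fit, its mass and first moment are
\[
N=\omega'(b)=\frac{h-l}M,\qquad\int q\,\nu(dq)=1-L^*=\frac{\mu-l}M=N\hat p<1.
\]

i) We must show that $\partial_aH+\partial_bH<0$ at $(a,b)$. Put $\zeta(q)=P(t(q,b))\ge1$ and $z(q)=(1-q)\zeta(q)$. Then $z''=Qz$, $z(b)=1-b$ and $z'(b)=-1$. Integrating the identity $(Q\omega z-\omega'z')'=Q'\omega z$ and using \eqref{eq:dH}, we obtain
\[
\partial_aH+\partial_bH+N=\int_a^bQ'\omega z\,dq.
\]
Since $(1-q)Q'/Q=4-2/q$, this reads
\[
\partial_aH+\partial_bH=\int\Big(3-\frac2q\Big)\,d\nu+\int\Big(4-\frac2q\Big)(\zeta-1)\,d\nu.
\]
By Jensen's inequality, the first integral is at most $N(3-2/\hat p)$.

For the second, let $T(q)=\nu([q,b])$. Taylor's formula for $z$ at $b$ gives
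\[
\zeta(q)-1=\frac1{1-q}\int_q^b(v-q)(1-v)\zeta(v)Q(v)\,dv\le\frac{1-q}4\int_q^b\zeta\,d\nu.
\]
Let $q\in[a,b]$ with $q\ge1/2$. Gronwall's inequality gives $\zeta\le e^{T/8}$ on $[q,b]$. Also $T(q)\le2\int v\,\nu(dv)<2$. As $e^x-1\le8x/7$ on $[0,1/4]$, we get
\[
\int_q^b\zeta\,d\nu\le8\big(e^{T(q)/8}-1\big)\le\frac87\,T(q).
\]
Together with $(4-2/q)(1-q)\le6-4\sqrt2<7/20$, this yields
\[
\Big(4-\frac2q\Big)\big(\zeta(q)-1\big)\le\frac{T(q)}{10}.
\]
The same bound holds for $q<1/2$, where the left side is non-positive. Since $\int T\,d\nu=N^2/2$ and $N<1/\hat p$, we conclude that
\[
\partial_aH+\partial_bH\le N\Big(3-\frac2{\hat p}+\frac N{20}\Big)<N\Big(3-\frac{39}{20\,\hat p}\Big)\le0\qquad\text{for }\hat p\le\frac{13}{20}.
\]

ii) Since $Q\omega\ge16\kappa$, we have
\[
b-a\le\frac N{16\kappa}=\frac{(h-l)^3}{32\sigma^2(\rho\mu+C_I)}.
\]
As $b>\hat p$, the hypothesis gives $a>2/3$. By Lemma \ref{lem:Psi}, $\log\Psi^*\ge(3a-2)\,t^*>0$.
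\end{proof}

\end{document}
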